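\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Clamp}{\mathrm{Clamp}}
\newcommand{\jj}{\mathsf{j}}

\title{The Exact Trade-off between Ambient Dimension and Accuracy\\ in Score Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low intrinsic dimension is the usual explanation for why diffusion models can represent high-dimensional data. We determine how much of the cost of the ambient dimension it removes. Consider all distributions in $\R^n$ whose support is covered by $r^{-d}$ balls of radius $r$ at every scale $r\le1$. We prove that the number of ReLU network parameters needed to approximate their scores down to time $t_0$, with normalized error $\eta$, is
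\[
n\,t_0^{-d/2}\,\min_{k\ge1}\big(n^{k(k-1)}\eta^{-2d}\big)^{\frac1{d+2k+2}}.
\]
At polylogarithmic depth, our upper and lower bounds agree up to logarithmic factors whenever $\eta\ge n^{-O(1)}$. The law has infinitely many phases. The size is linear in $n$ until $\eta=n^{-1/2-2/d}$, and beyond that point the exponent of $n$ grows without bound. At higher accuracy, with $\log n\ll\log(1/\eta)\le n^{o(1)}$, the cost per noise-sized region is $\exp\big((1+o(1))\sqrt{2d\log n\log(1/\eta)}\big)$. No bound polynomial in $n$ and $\log(1/\eta)$ is possible, even for smooth densities on smooth curves. The optimum is attained by the score of a Gaussian mixture with signed weights.
\end{abstract}

\section{Introduction}
A diffusion model \cite{ho,song} stores its data distribution in a neural network that approximates the score. The ambient dimension $n$ of images is very large, so a theory of these models has to explain why a network of reasonable size can do this. The standard explanation is that the data have a much smaller intrinsic dimension $d$. It has been made precise for linear subspaces \cite{chen,oko} and for smooth manifolds and surfaces \cite{tang,azangulov,yakovlev,zhang}, under regularity assumptions on the distribution.

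Mu et al.\ \cite{mu} removed these assumptions. They treat every compactly supported distribution in terms of the Minkowski dimension of its support, by cutting the support into small pieces and expanding the Gaussian kernel to order $k$ on each. A larger $k$ improves the dependence on the accuracy, but the network grows faster than $n^{k+d/2}$. They describe their bound as conservative and leave lower bounds open.

This leaves the central question unanswered. The powers of $n$ could be an artifact of Taylor expansion, in which case low-dimensional data would admit fast approximation rates at a cost linear in $n$. Alternatively, the ambient dimension could return whenever high accuracy is required. We show that the second alternative holds, and we compute the exact exponents. Our contributions are as follows.
\begin{itemize}
\item We determine the optimal network size as a joint function of the ambient dimension, the accuracy and the early stopping time (Theorem \ref{thm:main} and Corollary \ref{cor:phases}). The lower bound allows arbitrary real weights and arbitrary connections.
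\item We identify an optimal architecture, a single softmax-type layer with signed weights. A multiscale determinant estimate shows that well-placed atoms outperform the Taylor bounds of \cite{mu} at every order (Theorem \ref{thm:local}).
\item We show that the return of the ambient dimension does not depend on fractal irregularity. It already occurs for a smooth density on a smooth curve at unit noise level (Corollary \ref{cor:curve}).
\end{itemize}

\section{Background and Related Work}
We use the variance exploding forward process $X_t=Y+\sqrt t\,Z$, where $Y\sim p_0$ and $Z\sim\gamma=\mathcal N(0,I_n)$ are independent. Its density is $p_t=p_0*\varphi_t$, with $\varphi_t$ the density of $\mathcal N(0,tI_n)$. The score satisfies
\[
\nabla\log p_t(x)=\frac{\bar y_t(x)-x}{t},\qquad \bar y_t(x)=\E[Y\mid X_t=x].
\]
As in \cite{mu}, a network $s_\theta(x,t)$ predicts $\bar y_t(x)$, and the score estimate is $(s_\theta(x,t)-x)/t$. We call $s_\theta$ \emph{$\eta$-accurate at time $t$} if
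\[
\E\|s_\theta(X_t,t)-\bar y_t(X_t)\|^2\le\eta^2t,
\]
that is, if the mean squared score error is at most $\eta^2/t$. Our upper bound holds on all of $[t_0,T]$ and our lower bound uses only $t=t_0$. Both therefore apply, with $\eta=\epsilon\sqrt{t_0}$, to the time-independent tolerance $\epsilon^2$ used in \cite{mu}.

A network is a directed acyclic graph with ReLU hidden units and affine output units. Its \emph{size} $S$ is the number of nonzero weights and biases, and its \emph{depth} $D$ is the length of a longest path.

\begin{definition}
For $d>0$, let $\mathcal P(n,d)$ be the set of probability measures on the unit ball of $\R^n$ whose support can be covered by at most $r^{-d}$ balls of radius $r$, for every $0<r\le1$.
\end{definition}
The class in \cite{mu} has diameter $R\ge1$ and covering numbers $C_Pr^{-d}$. It is mapped into $\mathcal P(n,d)$ by a translation and division by $RC_P^{1/d}$.

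\subsection{Prior Theoretical Guarantees}
Work on low-dimensional data has measured three resources.
\begin{enumerate}
\item \emph{Samples.} Chakraborty, Berthet and Bartlett \cite{chakraborty} prove Wasserstein rates governed by an intrinsic dimension, without assuming a density.
\item \emph{Sampling steps.} Li and Yan \cite{liyan} bound the number of steps in terms of a covering number of the support.
\item \emph{Network size.} For smooth data models, the bounds of \cite{azangulov,yakovlev,zhang} avoid exponential dependence on $n$ and are polynomial in the inverse accuracy. For arbitrary distributions of Minkowski dimension $d$, the closest result is \cite{mu}; see Table \ref{tab}.
\end{enumerate}
Lower bounds on size are known for related problems. Nagler and Langer \cite{nagler} treat H\"older functions on sets of low Minkowski dimension, and Dogariu and Bruna \cite{dogariu} treat score networks with one hidden layer. We know of no published bound for $\mathcal P(n,d)$ that is sharp jointly in $n$, $\eta$ and $t_0$.

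Our proofs use several established ideas. Approximating Gaussian mixtures through their moments is standard; see \cite{saha,doss,ma}. Applying Maurey's sampling argument to the residual of a deterministic approximation goes back to \cite{ballpajor,makovoz}. We choose atoms by the maximal volume principle \cite{goreinov}, and we bound the volume by its order of vanishing, as in the determinant method of Bombieri and Pila \cite{bombieri}. Kernel determinants for a single shrinking cluster are studied in \cite{diab}, and kernel widths are related to Minkowski dimension in \cite{takhanov}. Localization of the posterior in terms of a covering number appears in \cite{liyan,azangulov}.

\begin{table}[h]
\centering
\caption{Comparison at order $k$, with both bounds written in terms of $\eta$.}\label{tab}
\begin{tabular}{c|c|c}
\toprule
&This paper&Mu et al.\ \cite{mu}\\
\midrule
Quantity bounded&nonzero parameters&width\\
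Exponent of $1/t_0$&$d/2$&$d/2$\\
Exponent of $1/\eta$&$d/(k+1+d/2)$&$d/(k+1)$\\
Exponent of $n$&$1+\frac{k(k-1)}{d+2k+2}$&$k+\frac{(k+2)d}{2(k+1)}$\\
Lower bound&matches at the best $k$&none\\
\bottomrule
\end{tabular}
\end{table}

\section{Main Results}
This section states the theorems and explains the ideas behind them. Complete proofs are in the appendices. Throughout, $d>0$ is fixed, $C$ and $c$ denote positive constants depending only on $d$, balls are closed, and $\Clamp$ truncates each coordinate to $[-1,1]$.

For $n\ge2$ and $0<\eta\le1/2$, define
\begin{equation}\label{eq:Gamma}
\Gamma=\Gamma(n,\eta)=\min_{k\in\{1,2,\dots\}}\big(n^{k(k-1)}\eta^{-2d}\big)^{\frac1{d+2k+2}},\qquad M=\lceil\log_n\Gamma\rceil .
\end{equation}
Directly from the definition,
\begin{equation}\label{eq:basic}
1<\Gamma(n,\eta)\le\eta^{-2},\qquad \Gamma(n,\eta/\lambda)\le\lambda^2\,\Gamma(n,\eta)\quad(\lambda\ge1).
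\end{equation}
The $k$th term in \eqref{eq:Gamma} solves $F_k(N)=\eta$, where $F_k(N)=N^{-1/2-1/d}\prod_{j=0}^{k-1}(N/n^j)^{-1/d}$ is decreasing in $N$. Hence $\min_kF_k(\Gamma)=\eta$. This minimum is reached when the product contains exactly the factors smaller than one, which happens at $k=M$. Thus
\begin{equation}\label{eq:product}
\eta=\Gamma^{-1/2}\cdot\Gamma^{-1/d}\cdot\prod_{j=0}^{M-1}\big(\Gamma/n^j\big)^{-1/d}.
\end{equation}

\begin{theorem}\label{thm:main}
Let $n\ge2$, $0<\eta\le1/2$, $0<t_0\le1\le T$ and $\Lambda=\log\frac{nT}{\eta t_0}$.

(1) Every $p_0\in\mathcal P(n,d)$ has a ReLU network that is $\eta$-accurate at all $t\in[t_0,T]$, has weights bounded by $e^{C\Lambda}$, and satisfies
\[
S\le C\Lambda^{3d/2+5}\;n\,t_0^{-d/2}\,\Gamma,\qquad D\le C\Lambda^3.
\]

(2) Suppose that $\eta\le c$ and $n\ge CM$. If every $p_0\in\mathcal P(n,d)$ has a ReLU network of size at most $S$ and depth at most $D$, with arbitrary real weights, that is $\eta$-accurate at time $t_0$, then
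\[
SD\ge(CM)^{-M}\Lambda^{-2}\;n\,t_0^{-d/2}\,\Gamma .
\]
\end{theorem}

\begin{corollary}\label{cor:phases}
Let $S^*$ be the least size that suffices for all of $\mathcal P(n,d)$ under a depth limit between $C\Lambda^3$ and $\Lambda^{O(1)}$. Put $\theta_k=k(d+k+3)/(2d)$.

(a) Fix $k\ge1$. If $n$ is large, $\eta\le c$ and $n^{-\theta_k}\le\eta<n^{-\theta_{k-1}}$, then, up to constants and powers of $\Lambda$,
\[
S^*\asymp n^{1+\frac{k(k-1)}{d+2k+2}}\;t_0^{-d/2}\;\eta^{-\frac{2d}{d+2k+2}}.
\]

(b) If $n\to\infty$, $\log(1/\eta)/\log n\to\infty$ and $\Lambda=n^{o(1)}$, then
\[
S^*=t_0^{-d/2}\exp\Big((1+o(1))\sqrt{2d\,\log n\,\log(1/\eta)}\Big).
\]

(c) Even for $t_0=T=1$ and unlimited depth, no size bound polynomial in $n$ and $\log(1/\eta)$ holds.
\end{corollary}

In the first phase the size is $n\,t_0^{-d/2}\eta^{-2d/(d+4)}$, so the exponent of $1/\eta$ stays below $2$ however large $d$ is. Taking $\eta$ to be a small constant in part (2) shows that the growth $t_0^{-d/2}$ hypothesized in \cite{mu} is necessary at polylogarithmic depth for all $n\ge C$. Under their normalization, with $\epsilon$ fixed and $n$ large enough for the first phase to apply, the true exponent of $1/t_0$ is the larger number $d/2+d/(d+4)$.

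The upper bound has three parts. Theorem \ref{thm:local} discretizes one small piece of the support, Theorem \ref{thm:glue} combines the pieces, and Theorem \ref{thm:relu} builds the network. Theorem \ref{thm:packing} supplies the hard distributions for the lower bound.

\subsection{Theorem 2: Signed Discretization}
We record all moments at once with the feature map
\[
\Psi(y)=\bigoplus_{k\ge0}\frac{y^{\otimes k}}{\sqrt{k!}},\qquad\|\Psi(y)\|=e^{\|y\|^2/2}.
\]
It is an entire map from $\mathbb C^n$ to a Hilbert space.

\begin{theorem}\label{thm:local}
For $n\ge2$ and $0<\delta\le1/2$ there is an integer $1\le J\le C\log(1/\delta)$ with the following property. Put $\rho=1/(20(J+1))$. Let $\mu$ be a probability measure on a Borel set $Q\subseteq B(0,\rho)$ that can be covered by $\lceil2^{kd}\rceil$ balls of radius $2^{-k}\rho$ for each $1\le k\le J$. Then there is a signed measure $\nu$ on $B(0,4\rho)$, with at most $C\,\Gamma(n,\delta)$ atoms and total variation at most $C\delta^{-5}$, such that
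\[
\Big\|\int\Psi\,d(\mu-\nu)\Big\|\le\delta .
\]
\end{theorem}

The three factors in \eqref{eq:product} describe the error achievable with $N$ atoms. The product comes from interpolation. About $N$ linear conditions can make all derivatives of order $j$ of a function vanish on a net of $N/n^j$ points, whose mesh is $(N/n^j)^{-1/d}$. Using a different net for each order bounds the function by the product of the meshes. A Taylor module uses the coarsest of these nets for every order, which is wasteful. A determinant estimate shows that $N$ point evaluations achieve the full product.

Each atom also has $n$ free coordinates. Moving it interpolates the gradient and gains a factor $N^{-1/d}$. Finally, sampling the residual gains a factor $N^{-1/2}$.

\subsection{Theorem 3: From Local Moments to the Score}
For a signed measure $\nu$, put $\nu_t=\nu*\varphi_t$. Wherever $\nu_t(x)>0$, put $\bar y^\nu_t(x)=\nu_t(x)^{-1}\int y\,\varphi_t(x-y)\,d\nu(y)$.

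\begin{theorem}\label{thm:glue}
Let $q\ge4$, $\delta\le1/30$ and $\tau=\sqrt{t_0/(8q)}$. Let $p_0=\sum_{j=1}^Pw_j\mu_j$ be a convex combination of probability measures, and let $\nu=\sum_jw_j\nu_j$ with $\nu_j$ finite signed measures. Suppose that $\mu_j$ and $\nu_j$ are supported in $B(c_j,\tau)$ and that
\[
\Big\|\int\Psi\Big(\frac{y-c_j}{\tau}\Big)\,d(\mu_j-\nu_j)(y)\Big\|\le\delta\qquad(1\le j\le P).
\]
For every $t\ge t_0$, the event $G=\{\nu_t(X_t)\ge p_t(X_t)/2\}$ has probability at least $1-e^{-q}$, and
\[
\E\big[\|\bar y_t^\nu(X_t)-\bar y_t(X_t)\|^2\,\mathbf 1_G\big]\le C\,t\,\delta^2\log(2P).
\]
\end{theorem}

This plays the role that EA regularity has in \cite{mu}. We write the global error as a posterior average of local errors and apply Jensen's inequality. The argument never uses the length $\sqrt{nt}$ of the noise, so the pieces do not have to shrink polynomially with $n$.

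\subsection{Theorem 4: Realization by a ReLU Network}
\begin{theorem}\label{thm:relu}
Let $\nu=\sum_{i=1}^Na_i\delta_{z_i}$ with $\|z_i\|\le2$, and let $B\ge\max\{3,N,\sum_i|a_i|,T,1/t_0\}$. There is a ReLU network $s_\theta$ with values in $[-1,1]^n$, size at most $CN(n+\log^3B)$, depth at most $C\log^3B$ and weights bounded by $B^C$, such that
\[
\|s_\theta(x,t)-\Clamp(\bar y^\nu_t(x))\|\le1/B
\]
whenever $t\in[t_0,T]$, $\|x\|\le B$ and $\nu_t(x)\ge B^{-1}\max_i\varphi_t(x-z_i)$.
\end{theorem}
Only the input and output stages handle $n$-dimensional vectors. Everything in between acts on $O(N)$ scalars.

\subsection{Theorem 5: A Matching Family of Hard Distributions}
\begin{theorem}\label{thm:packing}
Suppose that $\eta\le c$ and $n\ge CM$. There are a number $H$ with
\[
(CM)^{-M}\,n\,t_0^{-d/2}\,\Gamma\le H\le n\,t_0^{-d/2}\,\Gamma,
\]
a family of at least $e^{H/8}$ distributions in $\mathcal P(n,d)$, a probability measure $\mathbb Q$ on $\R^n$ and a coordinate projection $\Pi$ with the following property. For a map $s:\R^n\to\R^n$, write $\hat s(x)=\Clamp\big(\Pi s(\sqrt{t_0}\,x)/\sqrt{t_0}\big)$. If $s$ and $s'$ are $\eta$-accurate at time $t_0$ for two different members of the family, then $\|\hat s-\hat s'\|_{L^{3/2}(\mathbb Q)}\ge\eta$.
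\end{theorem}

The theorem does not refer to an architecture: any representation of these scores needs $\Omega(H)$ bits.

Each distribution consists of about $t_0^{-d/2}$ clusters. A cluster is a tree of height $M$ that branches into orthogonal directions, and each leaf carries about $n/2$ bits in a small displacement. A polynomial of degree $M+1$ reads one bit, using one linear factor to select the branch at each level and one to read the displacement. The signal is the product of the branch lengths, which reproduces \eqref{eq:product}.

\subsubsection{Extension: Smooth Curves}
A smooth curve can be threaded through the tree.

\begin{corollary}\label{cor:curve}
Fix an integer $\beta\ge2$. Consider the laws of $(U/2,g(U))\in\R^n$, where $U$ is uniform on $[0,1]$ and $g:[0,1]\to\R^{n-1}$ is a $C^\infty$ map whose derivatives of orders $0,\dots,\beta$ have norm at most $1/2$. Theorem \ref{thm:main}(2) holds for this class with $t_0=1$ and $d=1/(\beta+1)$. In particular, Corollary \ref{cor:phases}(c) holds for this class.
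\end{corollary}

\section{Conclusion}
Minkowski dimension determines how many noise-sized regions a score network must describe. The cost of one region is $n\,\Gamma(n,\eta)$. It is linear in $n$ down to accuracy $n^{-1/2-2/d}$ and passes through infinitely many phases below that level.

The results have three limitations. The constants and the powers of $\Lambda$ depend on $d$, which we have kept fixed. The two bounds differ by a factor $(CM)^M$, which does not affect Corollary \ref{cor:phases} but leaves the regime $\log(1/\eta)\ge n^{\Omega(1)}$ undetermined. Finally, the theorems concern representation, and we do not know whether gradient training finds networks of the optimal size.

\appendix

\section{Proof of Theorem 1 and Corollary 1}
Here we assume Theorems \ref{thm:local}--\ref{thm:packing}. They are proved in Appendices B--E.

\subsection{Proof of Part 1 (Upper Bound)}
Set
\[
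\kappa=\frac{\eta^2t_0}{100n},\qquad q=\log\frac1\kappa,\qquad\tau=\sqrt{\frac{t_0}{8q}},\qquad\delta=\frac{c_0\eta}{\sqrt\Lambda},
\]
where the constant $c_0\le1/30$ is chosen below. Note that $4\le q\le C\Lambda$. Take $J$ and $\rho$ from Theorem \ref{thm:local}.

The covering assumption is global, so we first cut $K=\mathrm{supp}(p_0)$ into pieces that satisfy it locally. Put $r_k=2^{-k-1}\rho\tau$ and $P_0=(2/r_0)^d$. For $0\le k\le J$, choose an $r_k$-net $\mathcal N_k\subseteq K$ with at most $(2/r_k)^d=P_02^{kd}$ points. Let $\pi_J(y)$ be the point of $\mathcal N_J$ nearest to $y$, and let $\pi_k(y)$ be the point of $\mathcal N_k$ nearest to $\pi_{k+1}(y)$, with ties broken in a fixed order. Then $\|y-\pi_k(y)\|\le2r_k$.

Call the nonempty fibres of $\pi_k$ the cells of level $k$. These partitions of $K$ are nested. We can therefore list the cells of level $J$ so that every cell of every level is a consecutive run. For each $0\le k\le J$, cut the list after every $\lceil2^{kd}\rceil$-th cell of level $k$. Each level makes at most $P_0$ cuts, and level $0$ cuts at the end of the list. So we obtain $P\le(J+1)P_0$ pieces $Q_j$. Each piece lies in one cell of level $0$, hence in a ball $B(c_j,\rho\tau)$ with $c_j\in K$, and it meets at most $\lceil2^{kd}\rceil$ cells of level $k$. Thus $(Q_j-c_j)/\tau$ satisfies the hypothesis of Theorem \ref{thm:local}.

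Discard pieces of mass zero, put $w_j=p_0(Q_j)$, and let $\mu_j$ be $p_0$ conditioned on $Q_j$. After rescaling, Theorem \ref{thm:local} provides measures $\nu_j$ to which Theorem \ref{thm:glue} applies. We have $\log(2P)\le C\Lambda\log(1/c_0)$ with $C$ independent of $c_0$. We can therefore fix $c_0$ so that
\[
\E\big[\|\bar y^\nu_t(X_t)-\bar y_t(X_t)\|^2\mathbf 1_G\big]\le\eta^2t/4\qquad(t\ge t_0).
\]
Now $J\le C\Lambda$ and $P_0\le C\Lambda^{3d/2}t_0^{-d/2}$. By \eqref{eq:basic}, the number of atoms $z_i$ of $\nu=\sum_jw_j\nu_j$ is
\[
N\le CP\,\Gamma(n,\delta)\le C\Lambda^{3d/2+2}\,t_0^{-d/2}\,\Gamma(n,\eta).
\]
The atoms lie in $B(0,2)$, and the total variation of $\nu$ is at most $C\delta^{-5}$.

Apply Theorem \ref{thm:relu} with $B=e^{C\Lambda}$. Its conditions hold at $X_t$ outside the three events
\[
G^c,\qquad\{\|X_t\|>B\},\qquad\Big\{p_t(X_t)<2B^{-1}\sum_i\varphi_t(X_t-z_i)\Big\}.
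\]
Their probabilities are at most $\kappa$, $(1+nT)/B^2$ and $2N/B$ respectively; for the last, integrate the defining inequality. For $C$ large, each of these numbers is at most $\kappa$, and so is $B^{-2}$. The squared error never exceeds $4n$, and $\Clamp$ is a contraction that fixes $\bar y_t(x)$. Hence
\[
\E\|s_\theta(X_t,t)-\bar y_t(X_t)\|^2\le\eta^2t/2+2B^{-2}+12n\kappa\le\eta^2t .
\]
The size is at most $CN(n+\Lambda^3)$, which gives the claim. \qed

\subsection{Proof of Part 2 (Lower Bound)}
We use two known results.
\begin{itemize}
\item The scalar functions computed on a fixed ReLU graph with $W\ge2$ real parameters and depth $D$ have pseudo-dimension at most $CWD\log W$ \cite{bartlett}.
\item If a class of $[-1,1]$-valued functions has pseudo-dimension at most $V\ge1$, then for any probability measure and $0<\omega\le1$, its $\omega$-separated subsets in $L^1$ have at most $(C/\omega)^V$ elements \cite{haussler}.
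\end{itemize}
Take the family in Theorem \ref{thm:packing} and one accurate network for each member. We may assume $S\le H$, and then $\log(S+n)\le C\Lambda$. Freezing $t=t_0$ and rescaling inputs and outputs do not increase size or depth.

Regard $\hat s$ as the scalar function $(x,i)\mapsto\hat s_i(x)$, with $x\sim\mathbb Q$ and $i$ uniform on $\{1,\dots,n\}$. For two different members, $\|\hat s-\hat s'\|\le2\sqrt n$ pointwise, so
\[
\eta^{3/2}\le\E\|\hat s-\hat s'\|^{3/2}\le(2\sqrt n)^{1/2}\,n\,\E|\hat s_i(x)-\hat s'_i(x)|.
\]
The scalar functions are therefore $\omega$-separated in $L^1$, with $\log(1/\omega)\le C\Lambda$.

Encode $i$ by its indicator vector $\iota\in\{0,1\}^n$. Then
\[
\hat s_i(x)=\sum_l\big[\mathrm{ReLU}(\hat s_l(x)-1+2\iota_l)-\iota_l\big],
\]
and it suffices to sum over the at most $S$ outputs that have a nonzero weight or bias. This is a ReLU network with $O(S)$ parameters and depth $D+O(1)$, whose graph is determined by that of $s$.

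Treat biases as edges from a constant unit and delete isolated hidden units. There are then at most $(2S+2n+3)^{2S}$ graphs of size at most $S$. Applying the two results to each graph gives
\[
H/8\le2S\log(2S+2n+3)+CSD\log(2S)\,\Lambda\le CSD\Lambda^2.\qed
\]

\subsection{Proof of Corollary 1}
Substituting $\Gamma=n^k$ in \eqref{eq:product} gives $\eta=n^{-\theta_k}$. Hence $M=k$ exactly when $n^{-\theta_k}\le\eta<n^{-\theta_{k-1}}$. Solving \eqref{eq:product} for $\Gamma$ proves (a).

In (b), the same inequalities give $M\sim\sqrt{2d\log(1/\eta)/\log n}\to\infty$, and $\log\Gamma\sim M\log n$. Since $M\le C\sqrt\Lambda=n^{o(1)}$, the condition $n\ge CM$ holds, and $M\log(CM)$, $\log\Lambda$ and $\log n$ are all $o(\log\Gamma)$.

For (c), take $\eta=n^{-\theta_k}$ and use $D\le S$. We get $S^2\ge c_kn^{k+1}/\log^2n$ for large $n$, while $\log(1/\eta)=\theta_k\log n$. The integer $k$ is arbitrary. \qed

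\section{Proof of Theorem 2}
The main ingredient is an interpolation lemma, proved in Steps 1 and 2.

\begin{lemma}\label{lem:interp}
Let $J,M\ge1$ be integers, $m=\lceil2^{Jd}\rceil$ and $3a(J+1)\le1$. Let $E\subseteq B(0,a)$ be a nonempty compact set that is covered by at most $2^{kd+1}$ balls of radius $2^{-k}a$ for each $1\le k\le J$. There are $l<m$ points $z_i\in E$ and continuous functions $\alpha_i:E\to[-1,1]$ such that
\[
\sup_{y\in E}\Big\|\Psi(y)-\sum_{i=1}^l\alpha_i(y)\Psi(z_i)\Big\|\le\sigma:=C^M\,2^{-JM}\,n^{M(M-1)/(2d)}.
\]
\end{lemma}

\subsection{Proof Step 1: A Multiscale Determinant Bound}
Let $V_0=1$, and let $V_l$ be the maximum of $\|\Psi(y_1)\wedge\dots\wedge\Psi(y_l)\|$ over $y_1,\dots,y_l\in E$. This is the largest volume spanned by $l$ feature vectors. We show that $V_m\le\sigma^m$.

We may assume that every covering ball meets $E$. At level $0$ use the single ball $B(0,a)$. Each center of level $k\ge1$ is within $3a2^{-k}$ of a center of level $k-1$; fix one such center as its parent. Given $y_1,\dots,y_m\in E$, assign each $y_i$ to a ball of level $J$ containing it. Let $c_{k,i}$ be the ancestor of its center at level $k$, and put $c_{J+1,i}=y_i$. For $\zeta=(\zeta_0,\dots,\zeta_J)\in\mathbb C^{J+1}$, define
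\[
y_i(\zeta)=\sum_{k=1}^{J+1}\zeta_0\cdots\zeta_{k-1}\,(c_{k,i}-c_{k-1,i}),\qquad F(\zeta)=\bigwedge_{i=1}^m\Psi(y_i(\zeta)).
\]
The map $F$ is entire, and $y_i(1,\dots,1)=y_i$. If all $|\zeta_k|\le2$, then $\|y_i(\zeta)\|\le3a(J+1)\le1$, so Hadamard's inequality gives $\|F(\zeta)\|\le e^{m/2}$.

We next bound the order to which $F$ vanishes at $\zeta_k=0$. Group the indices $i$ by the value of $c_{k,i}$. Within a group, $y_i(\zeta)=b+\zeta_kg_i$, where $b$ is common to the group and neither $b$ nor $g_i$ depends on $\zeta_k$. Expanding over multi-indices $\omega\in\mathbb N^n$,
\[
\Psi(y_i(\zeta))=\sum_\omega\zeta_k^{|\omega|}\,g_i^\omega\,\frac{\partial^\omega\Psi(b)}{\omega!}.
\]
In the wedge product over a group of size $h$, a term vanishes unless its $h$ multi-indices are distinct. At most $1+n+\dots+n^j\le2n^j$ multi-indices have $|\omega|\le j$. So in a surviving term at least $(h-2n^j)_+$ of them have $|\omega|>j$, and the power of $\zeta_k$ is at least $\sum_{j\ge0}(h-2n^j)_+$. There are at most $2^{kd+1}$ groups. Therefore every monomial in the power series of $F$ is divisible by $\zeta_k^{o_k}$, for an integer
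\[
o_k\ge\sum_{j=0}^{M-1}\big(m-4n^j2^{kd}\big)_+ .
\]
It follows that $F(\zeta)\prod_k\zeta_k^{-o_k}$ is entire. The maximum principle on the polydisc of radius $2$ gives
\[
\|F(1,\dots,1)\|\le e^{m/2}\,2^{-\sum_ko_k}.
\]
Put $k_j=J-d^{-1}\log_2(4n^j)\le J$. Since $m\ge2^{Jd}$,
\[
\frac1m\sum_{k=0}^Jo_k\ge\sum_{j=0}^{M-1}\ \sum_{0\le k\le k_j}\big(1-2^{(k-k_j)d}\big)\ge\sum_{j=0}^{M-1}\Big(k_j-\frac1{1-2^{-d}}\Big).
\]
The last inequality also holds for terms with $k_j<0$, whose inner sum is empty. Hence $V_m^{1/m}\le\prod_{j<M}\big(C2^{-J}n^{j/d}\big)=\sigma$.

\subsection{Proof Step 2: Points of Maximal Volume}
Since $V_0=1$ and $V_m\le\sigma^m$, there is a least $l<m$ with $V_{l+1}\le\sigma V_l$. By minimality, $V_l>0$. Choose $z_1,\dots,z_l$ attaining $V_l$, and let $\sum_i\alpha_i(y)\Psi(z_i)$ be the orthogonal projection of $\Psi(y)$ onto the span of their features. The functions $\alpha_i$ are real and continuous.

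Adding $y$ to the points multiplies the volume by the distance from $\Psi(y)$ to the span. That distance is therefore at most $V_{l+1}/V_l\le\sigma$. Replacing $z_i$ by $y$ gives a volume of at least $|\alpha_i(y)|V_l$, so $|\alpha_i(y)|\le1$. This proves Lemma \ref{lem:interp}.

\subsection{Proof Step 3: Interpolating the Gradient}
Now write $\Gamma=\Gamma(n,\delta)$ and $M=\lceil\log_n\Gamma\rceil$. Let $J\ge1$ be the least integer with $2^{Jd}\ge C_1\Gamma$, where $C_1\ge1$ is a large constant. Then $m=\lceil2^{Jd}\rceil\le C\Gamma\le C\delta^{-2}$ and $J\le C\log(1/\delta)$.

Put $r=2^{-J}\rho$, and let $E$ be the union of those balls of level $J$ that meet $Q$. Every point of $E$ is within $2r$ of $Q$, so $2E$ satisfies the hypothesis of Lemma \ref{lem:interp} with $a=6\rho$. We obtain fewer than $m$ points $z_i\in E$ and continuous functions $|\alpha_i|\le1$ with
\begin{equation}\label{eq:interp}
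\Big\|\Psi(2w)-\sum_i\alpha_i(w)\Psi(2z_i)\Big\|\le\sigma\qquad(w\in E).
\end{equation}
For $v\in\R^n$, define a linear operator on the feature space by $(A_vf)_0=0$ and
\[
(A_vf)_{k+1}=2^{-k}\sqrt{k+1}\;\mathrm{Sym}(v\otimes f_k),
\]
where $\mathrm{Sym}$ is the orthogonal projection onto symmetric tensors. Then $\|A_v\|\le\|v\|$, and $A_v\Psi(2w)$ equals the directional derivative $\partial_v\Psi(w)$.

For $y\in Q$, let $\pi(y)$ be the center of the first ball of level $J$ containing $y$. Put $v=y-\pi(y)$ and $w_s=\pi(y)+sv$, which lies in $E$ for $0\le s\le1$. Apply $A_v$ to \eqref{eq:interp} at $w_s$ and integrate over $s$. This gives
\begin{equation}\label{eq:expansion}
\Psi(y)=\Psi(\pi(y))+\sum_i\partial_{v_i(y)}\Psi(z_i)+R(y),\qquad v_i(y)=v\int_0^1\alpha_i(w_s)\,ds,
\end{equation}
with $\|v_i(y)\|\le r$ and $\|R(y)\|\le r\sigma$.

\subsection{Proof Step 4: Sampling the Residual}
If $\hat\mu$ is the empirical measure of $m$ independent samples from $\mu$, then $\E\|\int R\,d(\mu-\hat\mu)\|^2\le r^2\sigma^2/m$. Fix a realization that satisfies this bound. By \eqref{eq:product} with $\delta$ in place of $\eta$,
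\[
\frac{r\sigma}{\sqrt m}\le C^M\,2^{-J(M+1+d/2)}\,n^{M(M-1)/(2d)}\le C^MC_1^{-(M+1)/d}\,\delta .
\]
Here $C$ is the constant of Lemma \ref{lem:interp}, so we can fix $C_1$ to make the right side at most $\delta/2$ for every $M$.

Put $\bar v_i=\int v_i\,d(\mu-\hat\mu)$, so that $\|\bar v_i\|\le2r\le\rho$. For $0<h\le1$ define
\[
\nu=\hat\mu+\pi_\#(\mu-\hat\mu)+\frac1h\sum_i\big(\delta_{z_i+h\bar v_i}-\delta_{z_i}\big).
\]
This measure has at most $4m$ atoms, all in $B(0,4\rho)$. By Cauchy's estimate, the second derivatives of $\Psi$ in unit directions are bounded on the unit ball by an absolute constant. Each difference quotient of $\Psi$ is thus within $Ch$ of $\partial_{\bar v_i}\Psi(z_i)$. Integrating \eqref{eq:expansion} against $\mu-\hat\mu$ gives
\[
\Big\|\int\Psi\,d(\mu-\nu)\Big\|\le\delta/2+Cmh .
\]
Take $h=\delta/(2Cm)$. The total variation of $\nu$ is then at most $3+2m/h\le C\delta^{-5}$. \qed

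\section{Proof of Theorem 3}
We use two Gaussian facts here and in Appendix E. Let $\mathcal E_b(u)=\exp(\langle u,b\rangle-\|b\|^2/2)$, so that $\int\mathcal E_b^s\,d\gamma=e^{s(s-1)\|b\|^2/2}$. If $h$ is an average of functions $\mathcal E_b$ with $\|b\|\le b_0$, Jensen's inequality gives
\begin{equation}\label{eq:moments}
\int h^s\,d\gamma\le e^{s(s-1)b_0^2/2}\qquad(s\le0\text{ or }s\ge1).
\end{equation}
Hypercontractivity \cite[Chapter 5]{janson} states that a combination $f$ of Hermite polynomials of degree $k$ satisfies
\begin{equation}\label{eq:hyper}
\|f\|_{L^s(\gamma)}\le(s-1)^{k/2}\|f\|_{L^2(\gamma)}\qquad(s\ge2).
\end{equation}
This also holds for vector-valued $f$, because the Ornstein--Uhlenbeck operators $U$ satisfy $\|Uf\|\le U\|f\|$ pointwise.

Fix $t\ge t_0$ and write $X=X_t$. Generate $Y$ by drawing a label $\jj$ with probabilities $w_j$ and then $Y\sim\mu_\jj$. Put $f_j=\mu_j*\varphi_t$, so that $\Prob(\jj=j\mid X)=w_jf_j(X)/p_t(X)$.

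\subsection{Proof Step 1: Relative Error of One Piece}
Define
\[
\xi_j(x)=\frac1{f_j(x)}\bigg(\Big|\int\varphi_t(x-y)\,d(\mu_j-\nu_j)(y)\Big|+\Big\|\int\frac{y-c_j}{\sqrt t}\,\varphi_t(x-y)\,d(\mu_j-\nu_j)(y)\Big\|\bigg).
\]
Change variables to $u=(x-c_j)/\sqrt t$ and $b=(y-c_j)/\sqrt t$, noting that $\|b\|^2\le1/(8q)$. With $h=\int\mathcal E_b\,d\mu_j$ and $\Delta=\int\mathcal E_b\,d(\mu_j-\nu_j)$, we have $\xi_j=(|\Delta|+\|\nabla\Delta\|)/h$. Given $\jj=j$, the variable $u$ has law $h\,d\gamma$.

The Hermite component of degree $k$ of $\Delta$ satisfies
\[
\|\Delta_k\|_{L^2(\gamma)}=\frac1{\sqrt{k!}}\Big\|\int b^{\otimes k}\,d(\mu_j-\nu_j)\Big\|\le(8q)^{-k/2}\delta,\qquad\|\nabla\Delta_k\|_{L^2(\gamma)}=\sqrt k\,\|\Delta_k\|_{L^2(\gamma)}.
\]
By \eqref{eq:hyper}, the $L^{2q}(\gamma)$ norm of $|\Delta|+\|\nabla\Delta\|$ is at most $\sum_{k\ge0}(1+\sqrt k)2^{-k}\delta\le4\delta$. Cauchy--Schwarz and \eqref{eq:moments} now give
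\[
\E[\xi_j(X)^q\mid\jj=j]\le(4\delta)^q\Big(\int h^{2-2q}\,d\gamma\Big)^{1/2}\le(4e^{1/8}\delta)^q\le(5\delta)^q .
\]
So $\xi=\xi_\jj(X)$ satisfies $\|\xi\|_{L^q}\le5\delta$.

\subsection{Proof Step 2: Localization of the Posterior}
Let $\jj'$ be a copy of $\jj$ that is conditionally independent of it given $X$. Since $p_t\ge(w_if_i\,w_jf_j)^{1/2}$,
\[
\Prob(\jj=i,\jj'=j)=\int\frac{w_if_i\,w_jf_j}{p_t}\le\sqrt{w_iw_j}\int\sqrt{f_if_j}.
\]
For any $v\in\R^n$, Cauchy--Schwarz gives
\[
\int\sqrt{f_if_j}\le\Big(\int f_ie^{\langle v,x\rangle}\int f_je^{-\langle v,x\rangle}\Big)^{1/2}\le\exp\Big(\tfrac12\langle v,c_i-c_j\rangle+\tau\|v\|+\tfrac t2\|v\|^2\Big).
\]
The best $v$ yields the bound $\exp\big(-(\|c_i-c_j\|-2\tau)_+^2/(8t)\big)$. As $\sum_{i,j}\sqrt{w_iw_j}\le P$, it follows that
\[
\Prob\big(\|c_\jj-c_{\jj'}\|>2\tau+s\sqrt t\big)\le Pe^{-s^2/8}\qquad(s\ge0).
\]
Moreover $\|\bar y_t(X)-\E[c_{\jj'}\mid X]\|\le\tau\le\sqrt t$. By conditional Jensen and integration of the tail, the variable $W=1+\|c_\jj-\bar y_t(X)\|/\sqrt t$ satisfies $\|W\|_{L^4}\le C\sqrt{\log(2P)}$.

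\subsection{Proof Step 3: Combining the Pieces}
The definition of $\xi_j$ gives $|\nu_t(X)/p_t(X)-1|\le\E[\xi\mid X]$. By Markov's and Jensen's inequalities, $\Prob(G^c)\le(10\delta)^q\le e^{-q}$.

Since $\int(y-\bar y_t(x))\varphi_t(x-y)\,dp_0(y)=0$, we have
\[
\nu_t(x)\big(\bar y^\nu_t(x)-\bar y_t(x)\big)=\sum_jw_j\int\big[(y-c_j)+(c_j-\bar y_t(x))\big]\varphi_t(x-y)\,d(\nu_j-\mu_j)(y).
\]
On $G$, this implies $\|\bar y^\nu_t(X)-\bar y_t(X)\|\le2\sqrt t\,\E[\xi W\mid X]$. The second moment of the right side is at most $4t\|\xi\|_{L^4}^2\|W\|_{L^4}^2\le Ct\delta^2\log(2P)$. \qed

\section{Proof of Theorem 4}
\subsection{Proof Step 1: Reduction to Scalars}
Put
\[
\ell_i=\langle x,z_i\rangle-\tfrac12\|z_i\|^2,\qquad\ell_*=\max_i\ell_i,\qquad g_i=e^{(\ell_i-\ell_*)/t},\qquad A=\sum_ia_ig_i .
\]
Then $\bar y_t^\nu(x)=\sum_ia_iz_i\,g_i/A$. For the inputs in the theorem,
\[
A=\frac{\nu_t(x)}{\max_i\varphi_t(x-z_i)}\in[1/B,B],\qquad t\in[1/B,B],\qquad\frac{\ell_i-\ell_*}{t}\in[-5B^2,0].
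\]
The numbers $\ell_i$, the final linear combination and the clamp are computed exactly with $O(nN)$ parameters. A binary tree of pairwise maxima computes $\ell_*$ exactly, with size $O(N)$ and depth $O(\log B)$. It remains to compute each ratio $g_i/A$ with error at most $1/(2B^2)$.

\subsection{Proof Step 2: Reciprocals and Exponentials}
For $s\in[1/(2B),2B]$,
\[
\frac1{2B}\prod_{k=0}^{L-1}\Big(1+\Big(1-\frac s{2B}\Big)^{2^k}\Big)=\frac{1-(1-s/(2B))^{2^L}}{s},
\]
which is within $2B\exp(-2^L/(4B^2))$ of $1/s$. For $s\in[-2^L,0]$, the number $(1+2^{-L}s)^{2^L}$ is within $2^{-L}$ of $e^s$. Each expression takes $O(L)$ multiplications by repeated squaring. Use them for $1/t$, the $g_i$ and $1/A$, with $L=\lceil C\log B\rceil$. For $C$ large, this computes every $g_i/A$ with error at most $1/(4B^2)$.

The resulting circuit has $O(N\log B)$ multiplications, arranged in $O(\log B)$ stages. All intermediate values are bounded by $B^C$. Within distance one of those values, each stage is $B^C$-Lipschitz in the maximum norm.

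By \cite[Proposition 3]{yarotsky} and rescaling, multiplication on $[-R,R]^2$, for $R\ge2$, can be approximated to error $\omega<1$ by a ReLU network with size and depth $O(\log(R/\omega))$ and weights $O(R^2)$. Replace every multiplication by such a network, with $R=B^C+1$ and $\omega=\exp(-C'\log^2B)$. The accumulated error is at most $\omega B^{O(\log B)}$, which is below $1/(4B^2)$ for $C'$ large. This part of the network has size $O(N\log^3B)$ and depth $O(\log^3B)$. \qed

\section{Proof of Theorem 5}
We use a small constant $0<a\le1$ and a large constant $\lambda\ge4$. They depend only on $d$ and are chosen in this order.

\subsection{Proof Step 1: The Distributions}
\emph{Cluster centers.} Put $k=\lceil d\rceil$, $\vartheta=2^{-k/d}\le1/2$ and $R=8\sqrt k$. Let $L\ge0$ be the largest integer with $a\vartheta^L\ge R\sqrt{t_0}$, and let $L=0$ if there is none. Then $P=2^{kL}$ satisfies $c\,t_0^{-d/2}\le P\le t_0^{-d/2}$. Let $c_1,\dots,c_P\in\R^k$ be the points
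\[
t_0^{-1/2}\sum_{l=1}^La\vartheta^l\varepsilon_l,\qquad\varepsilon_l\in\{0,1\}^k.
\]
Since $\vartheta^l-\sum_{l<i\le L}\vartheta^i\ge\vartheta^L$, distinct centers are at distance at least $R$.

\emph{Trees.} Put
\[
b=\Big\lfloor\frac n{\lambda M}\Big\rfloor,\qquad b_1=\Big\lceil\frac{b\,\Gamma}{n^M}\Big\rceil\le b,\qquad b_2=\dots=b_M=b,
\]
\[
N_l=b_1\cdots b_l,\qquad N=N_M,\qquad\rho_l=aN_l^{-1/d}.
\]
The assumption $n\ge CM$ ensures that $b\ge8$ and $k\le n/4$. Write $x=(x_*,x')\in\R^k\times\R^{n-k}$, and let $\Pi$ be the projection onto $x'$. Among the coordinates of $x'$, reserve a block of $n'=\lfloor n/2\rfloor$ coordinates. Outside that block, choose distinct coordinate vectors $e_{l,i}$ for $1\le l\le M$ and $1\le i\le b_l$. There is room because $Mb\le n/4$.

Let $I=(i_1,\dots,i_M)$ range over the $N$ strings with $1\le i_l\le b_l$. For an array $u$ of unit vectors $u_{j,I}\in\{\pm1/\sqrt{n'}\}^{n'}$ in the reserved block, put
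\[
y_{j,I}=\sum_{l=1}^M\rho_l\,e_{l,i_l}+\rho_M\,u_{j,I}.
\]
For $a$ small, $\|y_{j,I}\|\le1$. Let $p^u_0$ be the uniform distribution on the $PN$ points $\sqrt{t_0}\,(c_j,y_{j,I})$.

\emph{Covering numbers.} These points are the leaves of a tree whose successive levels have $2^k,\dots,2^{kL},PN_1,\dots,PN_M$ nodes. Call these counts $m_1,m_2,\dots$, and put $m_0=1$. Each count is at least twice the previous one, with at most one exception. Since $\sqrt{t_0}\le P^{-1/d}$, the displacement added at level $l$ has norm at most $Ca\,m_l^{-1/d}$. So for $a$ small, the displacements from level $l$ onward have total norm at most $m_l^{-1/d}$. In particular, the support lies in the unit ball.

Given $r\le1$, take the first $l$ with $m_l>r^{-d}$. The support is covered by $m_{l-1}\le r^{-d}$ balls of radius $m_l^{-1/d}<r$. If there is no such $l$, the support has at most $r^{-d}$ points. Thus $p_0^u\in\mathcal P(n,d)$.

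\emph{The family.} An array consists of $H=n'PN$ signs. By Hoeffding's inequality, a Hamming ball of radius $H/4$ contains at most a fraction $e^{-H/8}$ of the arrays. Greedy selection gives at least $e^{H/8}$ arrays, any two of which differ in at least $H/4$ signs. This is our family.

\subsection{Proof Step 2: Reading the Signs with a Polynomial}
Divide all vectors by $\sqrt{t_0}$, so that the noise has unit variance. The law $p_*$ of the noisy coordinate $x_*$ does not depend on $u$. Neither do the posterior probabilities $\varpi_j(x_*)$ of the cluster label $\jj$ given $x_*$. Put $\mathbb Q=p_*\otimes\gamma$, where $\gamma$ is now the standard Gaussian on $\R^{n-k}$. The noisy distribution has density
\[
h_u(x_*,x')=\frac1N\sum_{j,I}\varpi_j(x_*)\,\mathcal E_{y_{j,I}}(x')
\]
with respect to $\mathbb Q$. The $x'$-component of its posterior mean is $f_u=\nabla_{x'}\log h_u$, and $\|f_u\|\le1$.

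Under $\mathcal E_y\,d\gamma$, a product of distinct coordinates has mean equal to the product of the same coordinates of $y$. So for any vector $w$ in the reserved block,
\begin{equation}\label{eq:read}
\int\langle w,x'\rangle\prod_{l=1}^M\langle e_{l,i_l},x'\rangle\;h_u\,d\gamma=\frac{\rho_M\prod_l\rho_l}{N}\sum_j\varpi_j(x_*)\langle w,u_{j,I}\rangle .
\end{equation}
Take two different arrays $u,v$ of the family and put $w=u-v$. Let $\hat\jmath$ be the index of the center nearest to $x_*$. Markov's inequality gives $\Prob(\hat\jmath\ne\jj)\le4k/R^2=1/16$. Define
\[
g(x_*,x')=N^{-1/2}\sum_I\langle w_{\hat\jmath,I},x'\rangle\prod_{l=1}^M\langle e_{l,i_l},x'\rangle,\qquad\Delta=N^{-1/2}\rho_M\prod_{l=1}^M\rho_l .
\]
For fixed $x_*$, the function $g$ is a combination of Hermite polynomials of degree $M+1$, and $\|g\|_{L^2(\gamma)}\le2$. Each $\|w_{j,I}\|$ is at most $2$, and the average of $\|w_{j,I}\|^2$ over $(j,I)$ is at least $1$. By \eqref{eq:read},
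\begin{equation}\label{eq:signal}
\int g\,(h_u-h_v)\,d\mathbb Q=\Delta\;\E\Big[\frac1N\sum_I\langle w_{\hat\jmath,I},w_{\jj,I}\rangle\Big]\ge\Delta\Big(1-\frac8{16}\Big)=\frac\Delta2 .
\end{equation}

\subsection{Proof Step 3: From Densities to Scores}
Fix $x_*$ and omit it from the notation. Let $Z,Z'$ be independent with law $\gamma$, and put $\ell=\log(h_u/h_v)$. Since $h_u$ and $h_v$ have $\gamma$-mean one,
\[
\int g\,(h_u-h_v)\,d\gamma=\E\big[g(Z)\big(h_u(Z)h_v(Z')-h_v(Z)h_u(Z')\big)\big].
\]
Use $|A-A'|\le(A+A')|\log(A/A')|$ and H\"older's inequality with exponents $6$, $6$ and $3/2$. The right side is at most
\[
2\,\|g\|_{L^6(\gamma)}\,\|h_u\|_{L^6(\gamma)}\,\|h_v\|_{L^6(\gamma)}\;\|\ell(Z)-\ell(Z')\|_{L^{3/2}}.
\]
By \eqref{eq:hyper} and \eqref{eq:moments}, the product of the first three norms is at most $2\cdot5^{(M+1)/2}e^5$. The Maurey--Pisier inequality \cite{pisier} states that, for $s\ge1$,
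\[
\E|\ell(Z)-\ell(Z')|^s\le(\pi/2)^s\,\E|\langle\nabla\ell(Z),Z'\rangle|^s .
\]
As $\nabla\ell=f_u-f_v$, the last norm is at most $\frac\pi2\|f_u-f_v\|_{L^{3/2}(\gamma)}$. Averaging over $x_*$ and using Jensen's inequality and \eqref{eq:signal}, we get
\begin{equation}\label{eq:separation}
\|f_u-f_v\|_{L^{3/2}(\mathbb Q)}\ge C_2^{-M}\Delta
\end{equation}
for an absolute constant $C_2$.

Now let $s$ be $\eta$-accurate for $p_0^u$ at time $t_0$. Projection and clamping do not increase the error, so $\int\|\hat s-f_u\|^2h_u\,d\mathbb Q\le\eta^2$. By H\"older's inequality and \eqref{eq:moments},
\begin{equation}\label{eq:change}
\|\hat s-f_u\|_{L^{3/2}(\mathbb Q)}\le\eta\Big(\int h_u^{-3}\,d\mathbb Q\Big)^{1/6}\le e\eta .
\end{equation}

\subsection{Proof Step 4: Choice of $\lambda$}
We have $b_1\le\max\{1,\,2\Gamma/(\lambda n^{M-1})\}\le\Gamma/n^{M-1}$ and $b\le n/\lambda$. Hence
\[
N_l\le\lambda^{1-l}\,\Gamma/n^{M-l}\qquad(1\le l\le M).
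\]
If $M=1$, then $\Gamma=\eta^{-2d/(d+4)}\ge\lambda$ because $\eta\le c$, and we have the better bound $N_1\le2\Gamma/\lambda$. Now compare
\[
\Delta=a^{M+1}N^{-1/2}\,N^{-1/d}\prod_{l=1}^MN_l^{-1/d}
\]
with \eqref{eq:product}, factor by factor. Apart from $a^{M+1}$, each factor is at least its counterpart, and at least $M$ of them are larger by a factor $(\lambda/2)^{1/d}$ or more. Therefore $\Delta\ge a^{M+1}(\lambda/2)^{M/d}\eta$.

Choose $\lambda$ so that $C_2^{-M}\Delta\ge7\eta$ for every $M\ge1$. Then \eqref{eq:separation} and \eqref{eq:change} give
\[
\|\hat s-\hat s'\|_{L^{3/2}(\mathbb Q)}\ge(7-2e)\eta\ge\eta .
\]
Finally, $\Gamma\ge N\ge(b/n)^M\Gamma\ge(2\lambda M)^{-M}\Gamma$, which gives the stated bounds on $H=n'PN$. \qed

\section{Proof of Corollary 2}
Use the trees of Appendix E with $d=1/(\beta+1)$, $t_0=1$ and a single cluster. The coordinate $x_*$ is no longer needed, so we use it to hold $U/2$ and treat it as part of $x'$. Thus $\mathbb Q=\gamma$ and $\Pi$ is the identity.

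Call $I$ \emph{interior} if $[(i_l-1)/b,\,i_l/b]\subseteq[1/8,7/8]$ for every $l\ge2$. Since $b\ge8$, there are $N'\ge2^{-M}N$ interior strings. Put signs only on these, and set $u_I=0$ for the other strings.

Divide $[0,1)$ successively into $b_1,\dots,b_M$ equal parts, and let $I(s)=(i_1(s),\dots,i_M(s))$ be the address of $s$. Fix a smooth function $\chi:\R\to[0,1]$ of period one that vanishes near the integers and equals one on $[1/8,7/8]$. Define
\[
g_u(s)=\sum_{l=1}^M\rho_l\,\chi(N_ls)\,e_{l,i_l(s)}+\rho_M\,\chi(Ns)\,u_{I(s)},\qquad g_u(1)=0 .
\]
Each summand vanishes near the points where its direction changes, so $g_u$ is $C^\infty$. Since $\rho_l=aN_l^{-\beta-1}$, its derivatives of order at most $\beta$ have norm at most $Ca\sum_lN_l^{-1}$. This is at most $1/2$ for $a$ small. The curve $(s/2,g_u(s))$ therefore belongs to the class and lies in the unit ball, so Step 3 of Appendix E applies unchanged.

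Only the interval with address $I$ contributes to the integral in \eqref{eq:read}. If $I$ is interior, then $\chi(N_ls)=1$ on that interval for all $l<M$. So \eqref{eq:read} holds with an extra factor $\int_0^1\chi^2\ge3/4$. Selecting arrays as before, with $H=n'N'$, we obtain \eqref{eq:signal} with the lower bound $2^{-M}\Delta/2$.

The loss of $2^{-M}$ in the separation is absorbed by enlarging $\lambda$, and the loss of $2^{-M}$ in $H$ is absorbed in $(CM)^{-M}$. Hence Theorem \ref{thm:packing} holds for this class, and the arguments of Appendices A.2 and A.3 give both conclusions. \qed

\end{document}
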